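# Interface smoothing for sums of norms. A $1/N^3$ rate for local problems in image processing.

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We minimize over $[0,1]^n$ a sum of $l^p$-norms ($p\in\{1,2,\infty\}$) and Huber functions of affine transforms of a planar image. Each transform has few rows and acts on a rectangular window, and each pixel lies in few windows. Smoothing techniques solve such problems with an error $O(1/N)$ in $N$ iterations. We give a randomized algorithm which costs as much as $N$ of these iterations, up to polylogarithmic factors, and whose error is $O(1/N^3)$. For strongly convex energies the error is $O(1/N^6)$. The algorithm smooths the interfaces of a random tiling and couples the tiles to a multilevel interior point method. Costs are counted in exact arithmetic, with fast matrix multiplication.

## 1. Introduction

Images are commonly restored by minimizing a non-smooth convex energy, such as $\|Bx\|_1+\lambda\|Dx-u^0\|_1$. Here $B$ is a gradient or a wavelet transform, and $D$ models blur and sampling. How much computation does a given accuracy require?

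Building on Nesterov [21], Weiss, Carlavan, Blanc-Féraud and Zerubia [22] smooth either the primal or the dual problem. For an image of $n$ pixels, both choices give an error of order $R\sqrt n/N$ after $N$ iterations, where $R$ is the initial distance to a solution. Primal-dual methods have the same rate, and the rate $1/N^2$ under strong convexity [3]. In [22] the rate $1/N$ is regarded as optimal, on the strength of Nemirovski's lower bound [19]. That bound concerns operators known only through matrix-vector products. Imaging operators are explicit and local.

Locality helps in some cases. Anisotropic total variation denoising reduces to maximum flows [2], and bounds with a superlinear dependence on $n$ are known for the isotropic model [4]. Linear programs with planar separators can be solved to high accuracy in about $n^{3/2}$ operations [8]. Applying the last result to independent tiles, however, only recovers the rate $1/N$.

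We prove that, for the local problems defined in Section 2, the work of $N$ iterations suffices, up to logarithms, for an error of order $R\sqrt n/N^3$. The idea is to cut the image into tiles of side $N^2$ and to apply both smoothings of [22] on the interfaces only. About $N$ exchanges between tiles are then enough. The difficulty is to perform all these exchanges for the price of a single solve in each tile, and to make this solve cheap.

Several ingredients are borrowed. Double smoothing appears in [7]. The exchange between tiles is a Peaceman-Rachford iteration [17], as in Lions' non-overlapping Schwarz method [16]. Rates that depend on the interface length, given exact local solves, appear in [14]. Our barrier weights, including an exponent slightly different from one, adapt an idea of Lee and Sidford [15]. Steep potentials for approximate centering come from [5, 15], and the use of nested dissection [18] in interior point methods from [8, 9]. Our energy estimates use the wave variables of network theory [10].

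## 2. The problems considered

The image $x\in X=[0,1]^n$ lives on a $\sqrt n\times\sqrt n$ grid. We study

$$\min_{x\in X}\ \Psi(x)=\sum_j\phi_j(A_jx-h_j)\tag{1}$$

under the following assumptions, where $K,M\ge2$.

- **(A1)** $A_j$ has at most $K$ rows. The function $\phi_j$ is an $l^1$, $l^2$ or $l^\infty$ norm, or a scalar Huber function $t\mapsto\min_v(|t-v|+v^2/(2a))$ with $a\in[1/M,M]$.
- **(A2)** $A_jx$ depends only on the pixels of a rectangle $P_j$, called its window. Each pixel lies in at most $K$ windows.
- **(A3)** The entries of $A_j$ and $h_j$ are at most $M$ in absolute value.

Let $m_{ji}$ be the $l^1$-norm of column $i$ of $A_j$. With diameters measured in the $l^\infty$ distance, set

$$\Lambda=\max_i\sum_j m_{ji}\operatorname{diam}(P_j).\tag{2}$$

This quantity takes the place of the operator norm in [22].

For isotropic total variation, $K=\Lambda=4$. Both are bounded for fixed finite filters followed by sampling, with non-periodic boundary conditions. They are $O(\log n)$ for a wavelet frame of bounded redundancy whose atoms at scale $2^s$ have diameter $O(2^s)$ and entries $O(2^{-s})$. This covers the type of model tested in [22], super-resolution with impulse noise. Squared $l^2$ data terms are also covered, because on $X$ a square is a scaled Huber function. Unsquared $l^2$ and $l^\infty$ norms of the *whole* residual are not covered.

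We count exact arithmetic operations, comparisons, square roots and random draws. Matrices of size $k$ can be multiplied in $O(k^\omega)$ operations with $\omega<5/2$ [6]. Inverses, kernels [13] and Cholesky factors have the same cost. We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm of a vector, a matrix or a family of these. The letter $C$ denotes absolute constants.

Section 3 gives the main result and reduces it to a statement on coupled linear programs. Sections 4 and 5 prove that statement. Section 6 compares the resulting costs.

## 3. Smoothing of the interfaces

Let $N\ge1$ be an integer and let $x^0\in X$. Let $R\in[1/M,\sqrt n]$ bound the distance from $x^0$ to some minimizer $x^*$. The choice $R=\sqrt n$ is always valid.

If $N^2<\sqrt n$, let $L$ be the power of two in $[N^2,2N^2)$, and tile the plane by squares of side $L$ with a uniformly random integer offset. Otherwise use one tile containing the image, whose side $L<2\sqrt n$ is a power of two. A term is *cut* if its window meets several tiles. This has probability at most $2\operatorname{diam}(P_j)/N^2$.

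For a square $Q$, let $A_{jQ}$ be $A_j$ with the columns outside $Q$ set to zero. Put $\theta^2=\sqrt n/R$. For each cut term $j$ and each tile $Q$ meeting $P_j$, set $w_{jQ}=\sum_{i\in Q}m_{ji}$ and define $z_{jQ}$ by

$$A_{jQ}x=A_{jQ}x^0+\theta^{-1}\sqrt{w_{jQ}}\,z_{jQ},\tag{3}$$

with $z_{jQ}=0$ if $w_{jQ}=0$. The cut terms add up to

$$g_0(z)=\sum_{j\text{ cut}}\phi_j\Big(A_jx^0-h_j+\theta^{-1}\sum_Q\sqrt{w_{jQ}}\,z_{jQ}\Big).$$

With $N_1=24KN$, we replace $g_0$ by

$$g(z)=\min_{z'}\Big(g_0(z')+\frac{N_1}4|z-z'|^2\Big)+\frac{|z|^2}{2N_1}.$$

The first term is a primal smoothing and the second a dual smoothing. The function $g$ is $1/N_1$-strongly convex, with an $N_1$-Lipschitz gradient. The smoothed problem is

$$\min_{x\in X}\ \sum_{j\text{ not cut}}\phi_j(A_jx-h_j)+g(z(x)).\tag{4}$$

> **Algorithm 1 (Interfaces)**
>
> Choose $N$, $x^0$ and $R$. Repeat $\lceil\log_2(nM)\rceil$ times:
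>
> 1. Draw a tiling and write (4) in the form (6) below.
> 2. Solve it by Algorithm 2 and clip the pixel values to $[0,1]$.
>
> Return the image $x^N$ with the smallest value of $\Psi$.

**Theorem 1** *Under (A1)–(A3), Algorithm 1 uses at most $nN\,(K\log(nNM))^C$ operations. With probability at least $1-(nM)^{-2}$,*

$$\Psi(x^N)-\Psi(x^*)\le\frac{\Lambda R\sqrt n}{N^3}+\frac1M.\tag{5}$$

The last term can be reduced at logarithmic cost by increasing $M$.

**Corollary 2** *Suppose in addition that $\Psi$ is $\gamma$-strongly convex on $X$, with $\gamma\le M$ known. Then $nN\,(K\log(nNM))^C$ operations give, with probability at least $1-(nM)^{-1}$, an error of at most*

$$\frac{8\Lambda^2n}{\gamma N^6}+\frac2M.$$

*Proof.* Put $a=\Lambda\sqrt n/N^3$. Start with $R=\sqrt n$, and let $\delta=aR+1/M$ be the bound (5). If $\delta\le\gamma R^2/8$, the output is within $R/2$ of $x^*$, and we restart from it with $R/2$. This keeps $R\ge1/M$, so there are at most $1+\log_2(M\sqrt n)$ runs. At the last one, $\delta>\gamma R^2/8$. Hence $aR\le\gamma R^2/16+4a^2/\gamma\le\delta/2+4a^2/\gamma$, which gives the claim. ∎

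The theorem rests on a result about problems of the form

$$\min_y\ \mathcal F(y)=\langle c,y\rangle+g(z)\quad\text{subject to}\quad\langle f_i,y\rangle\ge d_i\ \text{ for all }i.\tag{6}$$

Here $z$ is a subvector of $y$, whose entries are called *ports*. The rows $f_i$ are nonzero and are the leaves of a given forest of binary trees. Each tree has at least two leaves, and no variable occurs in two trees.

For an inner node $u$, let $\partial u$ be the set of variables that occur below $u$ and either are ports or also occur elsewhere. Its width is $\operatorname{wd}(u)=\max(1,\#\partial u)$. The width of a leaf is the number of variables in its row. The largest width in a tree $T$ is $\operatorname{wd}(T)$.

**Proposition 3** *Let $N,M\ge2$, with $N$ an integer. Suppose that $g$ is $1/N$-strongly convex with an $N$-Lipschitz gradient. Suppose that $|\nabla g(0)|$ and the entries of $c,f_i,d_i$ are bounded by $M$, and that the rows include $y_k\ge-M$ for every variable. Put*

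$$\nu_0=\sum_u\operatorname{wd}(u)^{5/2},\qquad \ell_0=\text{height of the forest}+\log(\nu_0NM).$$

*Algorithm 2 uses $\ell_0^C\big(\nu_0+N\sum_T\operatorname{wd}(T)^2\big)$ operations and $\ell_0^CN$ evaluations of $\operatorname{prox}_g$. With probability at least $1-1/M$, its output $\bar y$ satisfies*

$$\mathcal F(\bar y)+M\sum_i(d_i-\langle f_i,\bar y\rangle)_+\le\mathcal F(y)+1/M\tag{7}$$

*for every feasible $y$ with entries in $[-M,M]$.*

*Proof of Theorem 1.* In this proof, "polynomial" means at most $(nNKM)^C$, and $P=(K\log(nNM))^C$. The sum in (7) is called the total violation.

*Linear inequalities for the terms.* Let $\delta=1/(2KnM)$. For each $\phi_j$ we need a system of at most $P$ inequalities in $t$, $\xi$ and auxiliary variables, with two properties:

- for $\xi$ of polynomial size, it has a solution of polynomial size with $t\le\phi_j(\xi)+\delta$;
- a point with total violation $v$ satisfies $t\ge\phi_j(\xi)-v$.

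This is immediate for $l^1$ and $l^\infty$. For the Euclidean norm in the plane we follow [1]. Let $\operatorname{abs}$ act entrywise, and let $\mathcal R_s$ be the rotation by $-\pi/2^{s+1}$. Impose

$$\xi^0\ge\operatorname{abs}(\xi),\qquad \xi^s\ge\operatorname{abs}(\mathcal R_s\xi^{s-1})\quad(1\le s\le k),\qquad t\ge\xi^k_1+\xi^k_2.$$

With equalities, $\xi^s$ has norm $|\xi|$ and argument in $[0,\pi/2^{s+1}]$. Thus every $t\ge(1+2^{1-k})|\xi|$ is feasible. In general each step lowers the norm by at most its violation, which gives the second property. Higher dimensions follow by adding one coordinate at a time.

For the Huber function, impose $t\ge t'\pm(\xi-\xi')$ and the planar system for $t'+a/2\ge|(\xi',t'-a/2)|$. If $|\xi'|\le a$ and $2^{1-k}\le\delta/(4a)$, then $t'=\xi'^2/(2a)+\delta$ is feasible. A violation $v$ of the planar system gives $t'\ge\xi'^2/(2(a+v))-v/2$. Replacing $a$ by $a+v$ lowers the Huber function by at most $v/2$, so both properties hold.

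*The trees.* Subdivide each tile dyadically, keeping the squares that meet the image. Give a square $Q$ a variable $y_{jQ}$, standing for $A_{jQ}x$, in two cases: $P_j$ meets both $Q$ and its complement, or $Q$ is the smallest square of the subdivision containing $P_j$. In the first case $P_j$ contains a border pixel of $Q$. In the second it contains a border pixel of a subsquare, unless $Q$ is a pixel. So a square of side $l$ has at most $CKl$ such terms.

Attach the following rows to $Q$, writing each equality as two inequalities:

- $0\le x_i\le1$ and $y_{jQ}=A_{jQ}x$, if $Q$ is the pixel $i$;
- $y_{jQ}=\sum_{Q'}y_{jQ'}$ over its subsquares meeting $P_j$, otherwise;
- the system above for $(t_j,\,y_{jQ}-h_j)$, if $Q$ is the smallest square containing $P_j$;
- relation (3) with $y_{jQ}$ on the left, if $Q$ is a tile and $j$ is cut;
- a lower bound $-M_1$ on each of its variables, where $M_1\ge8M$ is a large polynomial.

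The objective is $\sum t_j+g(z)$. Arrange the rows of $Q$ in a balanced binary tree, and join it to the trees of the subsquares by at most four nodes.

The variables of $Q$ occur only in the rows of $Q$ and of its parent. Hence the joining nodes have width at most $lP$. A node of the balanced tree with $r$ leaves has width at most $rP$. Therefore

$$\nu_0\le P^C\sum_{l=1,2,4,\dots,L}\frac n{l^2}\,l^{5/2}\le P^CnN,\qquad\sum_T\operatorname{wd}(T)^2\le P^Cn,$$

and the height is at most $C\log(LP)$.

The proximal map of $g$ reduces by the usual formulas to that of a multiple of $g_0$. The latter separates over $j$. For each $j$, the linear map inside $\phi_j$ has orthogonal rows of equal length, so only a proximal map of a multiple of $\phi_j$ is needed. One evaluation thus costs at most $Pn$. Proposition 3, with parameters $N_1$ and $M_1$, gives the stated cost.

*The error.* Let $\bar x$ be the clipped image. Each $\bar y_{jQ}$ differs from $A_{jQ}\bar x$ by at most a polynomial multiple of the total violation $v$. For $M_1$ large enough,

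$$\Psi(\bar x)\le\sum\bar t_j+g_0(\bar z)+M_1v.$$

Put $W=\sum w_{jQ}$. The squared Lipschitz constant of $g_0$ is at most $KW/\theta^2$, so $g_0\le g+KW/(\theta^2N_1)$. Apply (7) with the feasible point built from $x^*$. There are at most $Kn$ terms, so

$$\Psi(\bar x)-\Psi(x^*)\le\frac{KW}{\theta^2N_1}+\frac{|z(x^*)|^2}{2N_1}+\frac1M.$$

By Cauchy-Schwarz, $|z_{jQ}(x^*)|^2\le\theta^2\sum_{i\in Q}m_{ji}(x_i^*-x_i^0)^2$. The cutting probability and (2) then give

$$\mathbb E\,W\le2\Lambda n/N^2,\qquad\mathbb E\,|z(x^*)|^2\le2\theta^2\Lambda R^2/N^2.$$

The first two error terms have total expectation at most $\Lambda R\sqrt n/(8N^3)$. By Markov's inequality, a trial fails with probability at most $1/8+1/M_1\le1/4$. The repetitions complete the proof. ∎

## 4. Smoothing of the inner problems

We now work under the assumptions of Proposition 3. An interior point method replaces the condition $\lambda_is_i=0$, between a multiplier and a slack, by the requirement that $\lambda_is_i$ equal a positive weight. We give larger weights to the rows that influence a wide node. Wide nodes, which are expensive to update, can then tolerate larger errors. The weights are never computed exactly: they are unknowns of a system of local equations on the trees.

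**An extended program.** To obtain a starting point, replace row $i$ by three rows $i_1,i_2,i_3$:

$$\langle f_i,y\rangle+t_i\ge d_i,\qquad t_i\ge0,\qquad-\langle f_i,y\rangle\ge-U_i.$$

Add $c_i't_i$ to the cost. The constants $U_i$ and $c'_i$ are fixed in Proposition 4. Node $i$ gets the children $i_3$ and $i'$, and $i'$ gets the children $i_1$ and $i_2$. New nodes are assigned width one. From now on, leaves are the rows of this extended program. The children of $u$ are written $v,w$, its parent $\hat u$, and a root $o$.

**Local constraints.** We define matrices $F_u$ with $k_u\le\operatorname{wd}(u)$ columns. At a leaf, $F_u$ is the coefficient vector of the row. At the nodes $i$ and $i'$ above, it is $f_i$. At any other node, it is a basis of the vectors in the range of $[F_v\ F_w]$ that are supported in $\partial u$. Put $\mathcal N_u=\ker[F_v\ F_w\ F_u]$ and consider, at all inner nodes, the conditions

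$$(p_v,p_w,-p_u)\in\mathcal N_u,\qquad(q_v,q_w,q_u)\in\mathcal N_u^\perp.\tag{8}$$

If a combination of rows is supported on the ports, its part below an original inner node $u$ is supported in $\partial u$. By induction, leaf values $p_i$ and a root value $p_o$ extend to a solution of the first condition exactly when $\sum_ip_iF_i=F_op_o$. The rows span all variables of their tree, so we may take $F_o$ to be the coordinate injection of the ports.

Summing (8) over a tree gives

$$\sum_ip_iq_i=\langle p_o,q_o\rangle.\tag{9}$$

By orthogonality, every solution of the second condition therefore satisfies $q_i=F_i^Ty'$ and $q_o=F_o^Ty'$ for some vector $y'$ of variables.

**Parameters.** Define

$$\tau_u=\max_{u'}\operatorname{wd}(u')\,2^{-\operatorname{dist}(u,u')},\qquad\sigma_u=\tau_u^{3/4},\qquad\nu_T=\sum_{u\in T}\tau_u^{5/2},\qquad\nu=\sum_T\nu_T.$$

Neighbouring values of $\tau$ differ by a factor of at most two. At most $3\cdot2^d$ nodes lie at distance $d$ from a given node, so $\nu\le C\nu_0$. All the $F_u$ and $\mathcal N_u$ can be computed in $O(\nu)$ operations.

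Let $\ell$ be the least power of two above $C_0\ell_0$, where $C_0$ is large compared with all the constants $C$ in the estimates below. Set

$$\Gamma=\ell^{12},\qquad\varepsilon=\ell^{-40}.$$

Replace $N$ by $\max(N,1/\varepsilon)$, which preserves the hypotheses. "Polynomial" now means at most $(\ell\nu NM)^C$. Such quantities are smaller than $2^{\ell/2}$.

**States.** A state consists of a number $\mu>0$ and, at each node:

- vectors $p_u,q_u\in\mathbb R^{k_u}$;
- $k_u\times k_u$ matrices $G_u$ and $H_u$, with $G_u$ invertible;
- a matrix $O_u=[O_u'\ O_u'']$ with orthonormal rows, where $O_u'$ has $k_{\hat u}$ columns (none at a root) and $O_u''$ is square and invertible.

At a leaf, $G_i,H_i,O_i''$ are positive, and $p_i,q_i$ are determined by

$$\chi_i=\chi_i^0(H_i/G_i)^{1/\ell},\quad\lambda_i=\chi_iH_i,\quad s_i=G_i/\chi_i,\quad p_i=\lambda_i-\lambda_i^0,\quad q_i=s_i-s_i^0.\tag{10}$$

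The constants $\chi_i^0,\lambda_i^0,s_i^0$ are fixed below. The power in (10) takes $\log_2\ell$ square roots.

Omitting the index $u$, define a frame $E$ and scaled matrices by

$$E=\frac{GO''}{\sigma\sqrt\mu},\qquad\tilde G=\frac{E^{-1}G}{\sqrt\mu}=\sigma(O'')^{-1},\qquad\tilde H=\frac{E^TH}{\sqrt\mu},\qquad S=\tilde H\tilde G^{-1}.$$

Note that $\|\tilde G^{-1}\|\le1/\sigma$.

At an inner node put $\mathbf E=\operatorname{diag}(E_v,E_w,E_u)$. Let $\Pi_u$ be the orthogonal projector onto $\mathbf E^T\mathcal N_u$. Its kernel is $\mathbf E^{-1}\mathcal N_u^\perp$, and $\Theta_u=I-2\Pi_u$ is orthogonal. The residuals are

$$R_u=\frac{\Pi_u\mathbf E^{-1}}{\sqrt\mu}\begin{pmatrix}G_vO_v'&q_v\\G_wO_w'&q_w\\G_u&q_u\end{pmatrix}+\frac{(I-\Pi_u)\mathbf E^T}{\sqrt\mu}\begin{pmatrix}H_vO_v'&p_v\\H_wO_w'&p_w\\-H_u&-p_u\end{pmatrix}\tag{11}$$

at inner nodes, and $R_u'=\sigma_u\big(\tfrac12(S_u+S_u^T)-I\big)$ at all nodes. Put

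$$X_u=\operatorname{diag}(R_u,R_u')/(\varepsilon\sigma_u),$$

with $R_u$ omitted at leaves. A state is *good* if $\|X_u\|\le3$ and $\chi_i/\chi_i^0\in[1/3,3]$ everywhere. It is *very good* if this holds with $2$ in place of $3$.

**Proposition 4** *In $O(\nu)$ operations one can choose the constants and a state with $\mu=\mu_0:=(\ell\nu NM)^4$, such that $p=q=0$, $\chi_i=\chi_i^0\in[1/C,C]$ and all residuals vanish. Moreover:*

- *$s^0\ge1$ is the slack vector of a point of the extended program with $y=0$;*
- *$\lambda^0\ge1$, and $\sum_i\lambda_i^0F_i$ is the linear cost vector of that program;*
- *$c_i'\ge M$ and $U_i\ge\nu M^2$.*

*Proof.* Set $E_i=1$ at the leaves and proceed upwards. Among the pairs $(E_v^{-1}q_v,E_w^{-1}q_w)$ with $(q_v,q_w,q_u)\in\mathcal N_u^\perp$, let $\mathcal Vq_u$ be the one of least norm. The linear map $\mathcal V$ is everywhere defined because $F_u$ is injective. It is injective because the range of $F_u$ lies in that of $[F_v\ F_w]$.

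Choose $E_u$ so that $V=(V_v;V_w)=\mathcal VE_u$ is an isometry. The columns of $(V;I)$ lie in $\mathbf E^{-1}\mathcal N_u^\perp$. By minimality, those of $(V;-I)$ are orthogonal to it.

Next set $\tilde G_o=\sigma_oI$ and $O_o=I$. Going downwards, use a Cholesky factor to write $[V_v\tilde G_u\ \ \sigma_vI]=\tilde G_vO_v$. Put $G=\sqrt{\mu_0}E\tilde G$ and $H=\sqrt{\mu_0}E^{-T}\tilde G$. With $p=q=0$, all residuals vanish. At the leaves, $G_i=H_i\ge\sqrt{\mu_0}$.

Consider an original row $i$. At the nodes $i'$ and $i$, the vector $V$ equals $(1,1)/\sqrt2$ and $(1,\sqrt2)/\sqrt3$, up to signs and order. There $\tilde G_v^2=V_v^2\tilde G_u^2+\sigma_v^2$ and $\tilde G_u\ge\sigma_u$. So $G_{i_1},G_{i_2},G_{i_3}$ agree up to a factor $C$.

Using the rows $y_k\ge-M$, write $c=\sum\xi_if_i$ with $|\xi_i|\le M$. Set

$$\lambda^0_{i_1}=s^0_{i_1}=G_{i_1},\qquad s^0_{i_2}=G_{i_1}+d_i,\qquad\lambda^0_{i_3}=G_{i_1}-\xi_i.$$

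Determine the other two values by $\lambda^0s^0=G^2$. Finally put $\chi^0=\lambda^0/G$, $U_i=s^0_{i_3}$ and $c_i'=\lambda^0_{i_1}+\lambda^0_{i_2}$. All six values $\lambda^0,s^0$ are within a factor $C$ of $G_{i_1}$, and the claims follow. ∎

**Proposition 5** *In a good state:*

1. *$\|S_u-I\|\le C\ell\varepsilon$, and the last diagonal block of $\Theta_u$ has norm at most $C\ell\varepsilon$.*
2. *$\lambda_is_i\ge\mu/2$ and $\sum_i\lambda_is_i\le C\mu\nu$.*
3. *In $O(\nu)$ operations one can compute a solution $(\bar p,\bar q)$ of (8), with the same root values as $(p,q)$, such that $\bar\lambda=\lambda^0+\bar p$ and $\bar s=s^0+\bar q$ are entrywise within a factor two of $\lambda$ and $s$.*

*Proof.* 1. We argue upwards. At a leaf, $S_i$ is a scalar and the claim is part of goodness. At an inner node put

$$V=(\tilde G_vO_v';\tilde G_wO_w')\tilde G_u^{-1},\quad\hat S=\operatorname{diag}(S_v,S_w),\quad\mathsf Q=(V;I),\quad\mathsf P=(\hat SV;-S_u).$$

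Multiplying the first $k_u$ columns of (11) by $\tilde G_u^{-1}$ gives $\|\Pi_u\mathsf Q\|\le3\varepsilon$ and $\|(I-\Pi_u)\mathsf P\|\le3\varepsilon$. Hence

$$\|V^T\hat SV-S_u\|=\|\mathsf Q^T\mathsf P\|\le3\varepsilon(\|\mathsf P\|+\|\mathsf Q\|).$$

By induction $\|\hat S\|\le2$. It follows that $\|S_u\|\le C(1+\|V\|^2)$, so the right side is at most $C\varepsilon(1+\|V\|^2)$. Taking symmetric parts yields $\|V\|^2\le1+C\varepsilon$. Taking skew parts yields

$$\|S_u-S_u^T\|\le(1+C\varepsilon)\|\hat S-\hat S^T\|+C\varepsilon.$$

The height is at most $\ell$, so the first claim follows. Now $\Theta_u(\mathsf Q-\mathsf P)=\mathsf Q+\mathsf P+O(\varepsilon)$ reads $\Theta_u(0;I)=(V;0)+O(\ell\varepsilon)$, which gives the second.

2. We have $\lambda_is_i=\mu S_i\tilde G_i^2$ and $\tilde G_i\ge1$. Since $O_v$ and $O_w$ have orthonormal rows,

$$|\tilde G_v|^2+|\tilde G_w|^2=|V\tilde G_u|^2+\sigma_v^2k_v+\sigma_w^2k_w.$$

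Iterate from $|\tilde G_o|^2=\sigma_o^2k_o$, using $\|V\|^2\le1+C\varepsilon$.

3. We construct $\bar p_u=p_u+H_u\zeta_u$ downwards, starting from $\zeta_o=0$. Suppose $|\zeta_u|\le1$. Multiply the second array in (11) by $(\zeta_u;1)$ and scale by $\mathbf E^T/\sqrt\mu$. The resulting vector is within $C\varepsilon\sigma_u$ of the range of $\Pi_u$.

By part 1, the last diagonal block of $\Pi_u$ is close to $I/2$. The vector can therefore be brought into that range by changing only its first two blocks, by at most $C\varepsilon\sigma_u$. Since $\|\tilde H_v^{-1}\|\le2/\sigma_v$, this defines $\zeta_v,\zeta_w$ with norms at most $|\zeta_u|+C\varepsilon$. At the leaves, $|\bar p_i-p_i|\le C\ell\varepsilon H_i\le\lambda_i/2$. The construction of $\bar q$ is the same, with $G$ and $I-\Pi_u$. ∎

**Moves.** A move at $u$ is a matrix $\Delta=[a\ \ b\ \ \alpha\ \ \beta]$. Here $a=[a'\ a'']$ has the shape of $O_u$, $b$ is square, and $\alpha,\beta$ are vectors. It performs the simultaneous updates

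$$\begin{aligned}G&\leftarrow G+\sqrt\mu\,E(aO^T-b),&q&\leftarrow q+\sqrt\mu\,E(\alpha-\beta),\\H&\leftarrow H+\sqrt\mu\,E^{-T}(aO^T+b),&p&\leftarrow p+\sqrt\mu\,E^{-T}(\alpha+\beta),\end{aligned}$$

and $O\leftarrow O(I+\Omega/2)(I-\Omega/2)^{-1}$, where

$$\Omega=\Omega_1-\Omega_1^T,\qquad\Omega_1=\sigma^{-1}O^TO''a(I-O^TO).$$

At a leaf, $\Delta=[a\ b]$, and $p_i,q_i$ follow (10). In the formulas below, $\alpha_i$ and $\beta_i$ then denote the numbers given by

$$\alpha_i\pm\beta_i=\chi_i^{\pm1}\big(a_iO_i^T\pm(1+2/\ell)\,b_i\big).\tag{12}$$

At a root we separate the move $[a\ b]$ from the *port move* $[\alpha\ \beta]$. All moves other than port moves are called *inner moves*.

Define a linear map $J$ from families of moves to families of residuals by

$$(J\Delta)_u=\begin{pmatrix}a_v'&\alpha_v\\a_w'&\alpha_w\\-b_u&-\beta_u\end{pmatrix}+\Theta_u\begin{pmatrix}b_vO_v'&\beta_v\\b_wO_w'&\beta_w\\-a_uO_u^T&-\alpha_u\end{pmatrix},\qquad(J\Delta)_u'=a_u''+a_u''^T.\tag{13}$$

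**Proposition 6** *In a good state, consider a move at $u$ with rank $r$ and $\|\Delta\|\le\varepsilon^2\sigma_u$. It produces a state, and changes no residuals other than $R_u,R_u',R_{\hat u}$. Each changes by its component of $J\Delta$, plus an error of norm at most $C\ell\varepsilon\|\Delta\|$. Both terms have rank at most $Cr$.*

*Proof.* Write $\approx$ for equality up to such an error, and mark new values by $+$. The matrix $O^+$ has orthonormal rows because $\Omega$ is skew. We have $O^+-O=O\Omega(I-\Omega/2)^{-1}$ and $\tilde GO\Omega=a(I-O^TO)$. With $\tilde H=S\tilde G$ and Proposition 5, this gives

$$\mu^{-1/2}E^{-1}(G^+O^+-GO)\approx a-bO,\qquad\mu^{-1/2}E^T(H^+O^+-HO)\approx a+bO.$$

In particular $\sigma(E^{-1}E^+-I)\approx a''-bO''$. Both $E$ and $G$ undergo small relative changes, as does $H$ at a leaf, so invertibility and positivity persist. Since $S=E^THO''/(\sigma\sqrt\mu)$,

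$$\sigma(S^+-S)\approx(a''-bO'')^T+a''+bO''.$$

The symmetric part is $a''+a''^T$, as required.

At a leaf, $\log H$ and $\log G$ change by $(aO^T+b)/\tilde H$ and $(aO^T-b)/\tilde G$, up to $C\|\Delta\|^2/\tilde G^2$. Expanding (10) gives $\mu^{-1/2}E(p^+-p)\approx\alpha+\beta$ and $\mu^{-1/2}E^{-1}(q^+-q)\approx\alpha-\beta$, with (12).

Let $\hat R$ be (11) evaluated with the new arrays but the old $\mathbf E$ and $\Pi$. The preceding formulas give $\hat R\approx R+J\Delta$. It remains to change frames. With $\mathbf M=\mathbf E^{-1}\mathbf E^+$, we have $\Pi^+\mathbf M^{-1}(I-\Pi)=0$ and $(I-\Pi^+)\mathbf M^T\Pi=0$. Therefore

$$R^+=\big[\Pi^+\mathbf M^{-1}\Pi+(I-\Pi^+)\mathbf M^T(I-\Pi)\big]\hat R.$$

The matrices $\mathbf M-I$ and $\Pi^+-\Pi$ have rank at most $Cr$ and norm at most $C\|\Delta\|/\sigma_u$. The same holds for the bracket minus $I$. As $\|\hat R\|\le C\varepsilon\sigma_u$, we get $R^+\approx\hat R$. ∎

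The next proposition says that a tree is well conditioned and that it strictly dissipates what enters through its ports.

**Proposition 7** *Consider one tree in a good state. For every vector $\beta_o$ and every family $\rho=(\rho_u,\rho_u')$ with $\rho_u'$ symmetric, there is a family of moves $\Delta$ with this $\beta_o$ such that*

$$J\Delta=\rho,\qquad|\Delta|\le\Gamma(|\rho|+|\beta_o|).$$

*If $\rho=0$, it also satisfies $|\alpha_o|\le(1-1/\Gamma)|\beta_o|$.*

*Proof.* Require each $a_u''$ to be symmetric, so that $a_u''=\rho_u'/2$. The remaining system is square. Indeed, the first $k_u$ columns of (13) have as many entries as $a_v',a_w',b_u$ together. The last columns have as many entries in total as the other unknowns: $b_i$ at leaves, $\alpha_u,\beta_u$ at inner non-root nodes, and $\alpha_o$. It is thus enough to prove the estimates for an arbitrary solution.

Let $B^2=\sum b_i^2$, the sum being over the leaves. Since $\Theta_u$ is orthogonal, the two arrays in (13) have the same squared norm column by column, up to a total error $C|\rho||\Delta|$. For the last column, the sum over $u$ telescopes to

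$$|\alpha_o|^2-|\beta_o|^2\le\sum_i(\alpha_i^2-\beta_i^2)+C|\rho||\Delta|.$$

For the other columns, use $|b_uO_u'|\le|b_u|$ and $|a_uO_u^T|^2\le|a_u'|^2+|a_u''|^2$, with $a_o'$ empty. This gives

$$\sum_i\big((a_iO_i^T)^2-b_i^2\big)\le C|\rho||\Delta|.$$

By (12), $\alpha_i^2-\beta_i^2=(a_iO_i^T)^2-(1+2/\ell)^2b_i^2$. Hence

$$|\alpha_o|^2+\frac4\ell B^2\le|\beta_o|^2+C|\rho||\Delta|.\tag{14}$$

We now propagate this bound through the tree. By (13) and Proposition 5,

$$|b_u|\le|(b_v,b_w)|+C\ell\varepsilon|a_u|+|\rho_u|,\qquad|(a_v',a_w')|\le|a_u|+|(b_v,b_w)|+|\rho_u|.$$

Put $B_1=B+|\rho|+\ell\varepsilon|\Delta|$. Going upwards, the $b_u$ at any one depth have joint norm at most $C\ell B_1$. Going downwards, the $a_u$ at any one depth have joint norm at most $C\ell^2B_1$. By (12), the leaf values $\beta_i$ then have joint norm at most $C\ell^{5/2}B_1$.

The same two inequalities hold with $\beta,\alpha$ in place of $b,a$. They give

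$$|\beta_o|\le C\ell^{7/2}B_1,\qquad|\Delta|\le C\ell^5(B_1+|\alpha_o|).$$

In the second bound, absorb the term $\ell\varepsilon|\Delta|$ and apply (14). We obtain $|\Delta|\le C\ell^{11}(|\rho|+|\beta_o|)$. If $\rho=0$, the first bound now gives $|\beta_o|\le C\ell^{7/2}B$. Then (14) gives $|\alpha_o|^2\le(1-1/(C\ell^8))|\beta_o|^2$. ∎

## 5. Resolution of the smoothed problem

We control the residuals by the potential

$$\Phi=\frac\varepsilon\ell\sum_u\sigma_u^2\operatorname{tr}(X_u^TX_u)^{\ell/2}.$$

Its gradient with respect to the residuals at $u$ is $Y_u=\sigma_uX_u(X_u^TX_u)^{\ell/2-1}$. Put $W=J^*Y$. Write $W_u$ for the component of $W$ belonging to inner moves at $u$, and $W_\alpha,W_\beta$ for the port components of a tree. Finally set

$$Z_u^2=\tau_u^{5/2}+|Y_u|^2+|Y_{\hat u}|^2,$$

with the last term omitted at roots. Singular values are denoted by $\varsigma_1\ge\varsigma_2\ge\cdots$.

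**Proposition 8** *A move as in Proposition 6 satisfies*

$$\Phi^+-\Phi\le\langle W,\Delta\rangle+C\ell\varepsilon\sqrt r\,\|\Delta\|\,Z_u.\tag{15}$$

*Proof.* Each affected matrix $X$ changes by a matrix $\Xi$ of rank at most $Cr$, with $\|\Xi\|\le C\|\Delta\|/(\varepsilon\sigma_u)\le C\varepsilon$. Expand the trace in words in $X$, $\Xi$ and their transposes. By Proposition 6, the linear terms obey (15).

For the other terms we use Horn's inequality $\sum_{k\le m}\varsigma_k(B_1\cdots B_\ell)\le\sum_{k\le m}\varsigma_k(B_1)\cdots\varsigma_k(B_\ell)$ [12, Section 3.3]. A word with $j\ge2$ factors $\Xi$ has trace at most $\|\Xi\|^j\sum_{k\le Cr}\varsigma_k(X)^{\ell-j}$. Together these words contribute at most

$$C\varepsilon\ell\sigma_u^2\|\Xi\|^2\sum_{k\le Cr}\big(1+\varsigma_k(X)^{\ell-1}\big)\le C\ell\varepsilon\|\Delta\|\big(\sigma_ur+\sqrt r\,Z_u\big).$$

To conclude, note that $\sigma_u\sqrt r\le\tau_u^{5/4}\le Z_u$. ∎

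**Cost of a move.** We store $G,H,O,E,E^{-1}$ explicitly. We also store the inverse Gram matrix of $\mathbf E^T$ times a fixed basis of $\mathcal N_u$, which represents $\Pi_u$, and the matrices $(I+E_o^TE_o)^{-1}$.

A move of rank $r$ changes a bounded number of these matrices, each by rank at most $Cr$. By Woodbury's formula and multiplication in $r\times r$ blocks, the update costs $C\tau_u^2r^{\omega-2}\le C\tau_u^2\sqrt r$. The matrices $Y_u$ and $W_u$ are not formed. Multiplying them or their transposes by $r$ vectors costs $C\ell\tau_u^2\sqrt r$.

**Relaxation.** A tree is *relaxed* if $|W_u|\le\ell^{-37}Z_u$ at all its nodes. To test a node, estimate $|W_u|$ and $Z_u$ within a factor $1.1$, using products with $C\ell$ Gaussian vectors. This fails with probability at most $2^{-\ell}$. If the estimated ratio is below $\ell^{-37}/2$, the node passes. Otherwise $|W_u|\ge\ell^{-37}Z_u/3$, and we look for a move.

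For $r=1,2,4,\dots$, draw a Gaussian matrix $\mathsf G$ with $r$ columns. As in subspace iteration [11], let $Q_1$ be an orthonormal basis of the range of $(W_u^TW_u)^\ell\mathsf G$. Factor $W_uQ_1=Q_2\mathsf T$, where $Q_2$ has orthonormal columns and $\mathsf T$ is triangular with positive diagonal. Put $U=Q_2Q_1^T$.

Stop at the first $r$ for which $\langle W_u,U\rangle$ is at least $\ell^{-38}\sqrt r$ times the estimate of $Z_u$, and make the move $-\varepsilon^2\sigma_uU$. After any move, only the nodes within distance two need a new test. Relaxation continues until all nodes pass.

**Proposition 9** *In a good state, and outside an event of probability $C\ell2^{-\ell}$, this search stops. If it stops at rank $r$, the move lowers $\Phi$ by at least $\varepsilon^3\tau_u^2\sqrt r$. The search, the move and the new tests cost at most $\ell^C\tau_u^2\sqrt r$.*

*Proof.* Write $\varsigma_r=\varsigma_r(W_u)$. We have $|W_u|^2\le\sum r\varsigma_r^2$, the sum being over powers of two. So $r\varsigma_r^2\ge|W_u|^2/\ell$ for one of them.

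For this $r$, let $\mathsf G_1$ be the square Gaussian matrix of coordinates of $\mathsf G$ on the top $r$ right singular vectors. The standard bound $\mathbb P(\varsigma_r(\mathsf G_1)\le t)\le Ct\sqrt r$ shows that $\|\mathsf G\|\le4^\ell\varsigma_r(\mathsf G_1)$, except with probability $2^{-\ell}$. Every vector in the range of $Q_1$ then has at least half its squared norm on singular values at least $\varsigma_r/2$.

Thus all singular values of $\mathsf T$, and hence its diagonal entries, are at least $\varsigma_r/3$. It follows that

$$\langle W_u,U\rangle=\operatorname{tr}\mathsf T\ge r\varsigma_r/3\ge\ell^{-37.5}\sqrt r\,Z_u/9,$$

and the search stops at this $r$ at the latest. By (15), an accepted move gains at least $\varepsilon^3\sigma_u\sqrt r\,Z_u\ge\varepsilon^3\tau_u^2\sqrt r$. The costs of the successive trials form a geometric series. ∎

So the work spent on inner moves is at most $\ell^C$ times the decrease of $\Phi$ that they produce.

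**Exchanges between trees.** Let $\pi$ and $z$ collect the root values $p_o$ and $q_o$. The coupling condition is $\pi=\nabla g(z)$. With $\mathcal T=I-2\operatorname{prox}_g$, we measure its defect by

$$e=\mathcal T(\pi+z)-(\pi-z)=2\big(z-\operatorname{prox}_g(\pi+z)\big).\tag{16}$$

Increments of $z$ and $\nabla g(z)$ satisfy $(N+1/N)\langle\delta\nabla g,\delta z\rangle\ge|\delta\nabla g|^2+|\delta z|^2$ [20, Theorem 2.1.12]. Hence $\mathcal T$ is $\frac{N-1}{N+1}$-Lipschitz.

Let $e_T$ be the part of $e$ belonging to a relaxed tree $T$. Define $\xi$ and $\kappa\ge0$ by

$$(E_o^{-T}+E_o)\,\xi=\frac N{\sqrt\mu}\,e_T+(E_o^{-T}-E_o)W_\alpha,\qquad\kappa^2=|W_\alpha|^2+|\xi|^2.$$

A *port step* of length $\eta$ is the move $[\alpha\ \beta]=\frac\eta N[-W_\alpha\ \ \xi]$. It costs $\ell^C\tau_o^2$, including the new tests. It adds $\eta e_T$ to $p_o-q_o$. It adds a vector $\eta e'$ to $p_o+q_o$, and a direct computation gives

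$$|e'|^2-|e_T|^2=\frac{4\mu}{N^2}\big(|W_\alpha|^2-|\xi|^2\big).\tag{17}$$

> **Algorithm 2 (Sweeps)**
>
> Start from the state of Proposition 4. While $\mu>\mu_0^{-4}$, perform one phase:
>
> 1. Rebuild the stored matrices and relax every tree.
> 2. Perform $N$ sweeps. In a sweep, compute $e$ by (16) and keep it fixed. For each tree, start from $t=0$ and repeat until $t=1$:
>    - make a port step of length $\eta=\min(1-t,\ N\varepsilon^2\sigma_o/\kappa)$;
>    - relax the tree and add $\eta$ to $t$.
> 3. Replace $\mu$ by $(1-\varepsilon^2)\mu$.
>
> Return the $y$-part $\bar y$ of the point whose slack is the vector $\bar s$ of Proposition 5.

There are at most $\ell^C$ phases. The output is read directly from the slacks of the rows $i_3$ attached to the bounds $y_k\ge-M$.

The central estimate concerns the function

$$\mathcal L=\Phi+\frac N{8\mu}|e|^2,$$

which controls the trees and their coupling together. For one sweep, let $\mathcal D_T$ be the sum of $\eta\kappa^2$ over the port steps of $T$, and put $\mathcal D=\sum_T\mathcal D_T$.

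**Proposition 10** *Suppose that no randomized test or search fails. Then all states are very good and satisfy $\Phi\le C\Gamma\nu$. Between sweeps, $\mathcal L\le C\Gamma\nu$. Over each phase, $\sum\mathcal D\le C\Gamma^2N\nu$.*

*Proof.* We argue by induction along the run. A move takes a very good state to a good one, by Proposition 6 and (10). So does step 3. Indeed, it leaves the first term of (11) unchanged, and divides the second term and $S_u$ by $1-\varepsilon^2$. Each $X_u$ thus changes by at most $C\varepsilon\le1/\ell$. This also shows that step 3 gives

$$\mathcal L^+\le3\mathcal L+\nu.\tag{18}$$

*One port step.* Consider a relaxed tree, and let $W_{\rm in}$ collect its $W_u$. Then $|W_{\rm in}|\le2\ell^{-37}(\sqrt{\nu_T}+|Y|)$. Use the identity $\langle W,\Delta\rangle=\langle Y,J\Delta\rangle$ with the solutions given by Proposition 7 for $(\rho,\beta_o)=(Y,0)$ and $(0,W_\beta)$. We get

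$$|Y|\le\Gamma(|W_{\rm in}|+|W_\alpha|),\qquad|W_\beta|\le(1-1/\Gamma)|W_\alpha|+\Gamma|W_{\rm in}|.$$

Since $\ell^{-37}=1/(\ell\Gamma^3)$, it follows that

$$|Y|\le2\Gamma|W_\alpha|+\sqrt{\nu_T},\qquad|W_\beta|\le\Big(1-\frac1{2\Gamma}\Big)|W_\alpha|+\sqrt{\nu_T}.\tag{19}$$

Let $\Phi_T$ be the part of $\Phi$ belonging to $T$. A port move has rank at most two, so (15) and (19) give

$$\Phi_T^+-\Phi_T\le\frac\eta N\Big(-|W_\alpha|^2+\langle W_\beta,\xi\rangle+C\ell\varepsilon\kappa(\sqrt{\nu_T}+\Gamma\kappa)\Big)\le\frac{C\eta}N(\kappa^2+\nu_T).\tag{20}$$

Add $\eta N/(8\mu)$ times (17) to the first inequality. The terms in $|W_\alpha|^2$ and $|\xi|^2$ combine into $-\kappa^2/2$. By (19), $\langle W_\beta,\xi\rangle\le(1-\frac1{2\Gamma})\kappa^2/2+\kappa\sqrt{\nu_T}$. Therefore

$$\Phi_T^+-\Phi_T+\frac{\eta N}{8\mu}\big(|e'|^2-|e_T|^2\big)\le\frac\eta N\Big(-\frac{\kappa^2}{8\Gamma}+C\Gamma\nu_T\Big).\tag{21}$$

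*One sweep.* Relaxation lowers $\Phi$ and leaves $\pi,z$ unchanged. Summing (21) over any initial part of a sweep shows that

$$\Phi+\frac{1}{8\Gamma N}\sum\eta\kappa^2\le\mathcal L+\frac{C\Gamma\nu}N,\tag{22}$$

where $\mathcal L$ is taken at the start of the sweep. Every port step except the last of each tree has $\eta\kappa=N\varepsilon^2\sigma_o$. By (22) and Cauchy-Schwarz, the sweep is finite.

At its end, $\pi^+-z^+=\mathcal T(\pi+z)$. So the new defect is $e^+=\mathcal T(\pi^++z^+)-\mathcal T(\pi+z)$. The step lengths in each tree sum to one, so contraction and convexity give

$$(1+4/N)\,|e^+|^2\le\sum\eta|e'|^2.$$

We also need to bound $\Phi$ at the end of the sweep. Some port step of $T$ has $\kappa^2\le\mathcal D_T$. Just before it, (19) and the inequality $\varsigma^\ell\le1+\varsigma^{2\ell-2}$ give $\Phi_T\le C\varepsilon\Gamma^2(\mathcal D_T+\nu_T)$. By (20) and $1/N\le\varepsilon$, a bound of the same form holds at the end. Hence $4\Phi^+\le\mathcal D/(16\Gamma)+\nu$.

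Combining these two bounds with the sum of (21), we obtain

$$\Big(1+\frac4N\Big)\mathcal L^++\frac{\mathcal D}{16\Gamma N}\le\mathcal L+\frac{C\Gamma\nu}N.\tag{23}$$

*All phases.* Initially $\Phi=0$ and $|e|\le2|\nabla g(0)|\le2M$, so $\mathcal L\le1$. Since $(1+4/N)^N\ge5$, (18) and (23) show that a phase takes $\mathcal L$ to at most $\frac35\mathcal L+C\Gamma\nu$. This bounds $\mathcal L$. Then (22) bounds $\Phi$, and summing (23) bounds $\sum\mathcal D$.

*Closing the induction.* The bound on $\Phi$ makes $\|X_u\|^\ell$ polynomial, so $\|X_u\|\le2$. The current state is good, so Proposition 5 and (9) give

$$\langle\bar\lambda,s^0\rangle+\langle\lambda^0,\bar s\rangle=\langle\bar\lambda,\bar s\rangle+\langle\lambda^0,s^0\rangle-\langle\pi,z\rangle\le C\mu_0\nu+\tfrac14|\pi-z|^2.$$

The norm $|\pi-z|$ is at most the sum of $|e|$ over the sweeps begun so far, which is polynomial. As $\lambda^0,s^0\ge1$, all $G_i$ and $H_i$ are polynomial. Their inverses are too, because $G_iH_i\ge\mu/2$. Thus $2^{-\ell}\le H_i/G_i\le2^\ell$, and $\chi_i/\chi_i^0\in[1/2,2]$. The state is very good. ∎

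*Proof of Proposition 3.* We first count the work in one phase. By (20) and Proposition 10, port steps raise $\Phi$ by at most $C\Gamma^2\nu$ in total. Inner moves therefore cost at most $\ell^C\nu$, by Proposition 9. So do the rebuilding and the initial tests.

In one sweep, a tree makes at most $1+\sum\eta\kappa/(N\varepsilon^2\sigma_o)$ port steps. Since

$$\tau_o^2\kappa/\sigma_o=\tau_o^{5/4}\kappa\le\nu_T+\kappa^2,$$

they cost at most $\ell^C\big(\tau_o^2+(\nu_T+\mathcal D_T)/N\big)$. Sum over trees, sweeps and phases, using Proposition 10 and $\tau_o\le\operatorname{wd}(T)$. This gives the stated cost.

We halt the algorithm if it exceeds this budget or meets an undefined operation. There are polynomially many randomized calls, each with fresh randomness. The probability of a failure is thus at most $1/M$.

It remains to prove (7). Let $(\bar y,\bar t)$ be the point with slack $\bar s$. Its ports are the final vector $z$, which we denote by $\bar z$. The vector $\sum_i\bar\lambda_iF_i$ is the extended cost vector plus $\pi$ on the ports.

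Let $y$ be feasible for (6), with entries in $[-M,M]$ and ports $z$. Then $(y,0)$ is feasible for the extended program, because $U_i\ge\nu M^2$. Since $\bar\lambda\ge0$,

$$\langle c,\bar y\rangle+\langle c',\bar t\rangle+\langle\pi,\bar z\rangle\le\langle c,y\rangle+\langle\pi,z\rangle+\langle\bar\lambda,\bar s\rangle.$$

By (16), $\nabla g(\bar z-e/2)=\pi+e/2$, so $|\nabla g(\bar z)-\pi|\le N|e|$. Strong convexity then gives

$$g(\bar z)\le g(z)+\langle\pi,\bar z-z\rangle+N^3|e|^2/2.$$

Add the last two inequalities. The total error is at most $C\Gamma N^2\nu\mu\le1/M$. Finally, $c_i'\ge M$ and $\bar t_i\ge(d_i-\langle f_i,\bar y\rangle)_+$. ∎

## 6. Comparisons

Take $K$ and $\Lambda$ at most polylogarithmic in $n$, polynomially bounded data, and a fixed modulus in the strongly convex case. The table gives the number of operations needed for an error $\delta n$, that is $\delta$ per pixel, with logarithmic factors omitted.

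| Method | Problem (1) | Strongly convex case |
|---|---|---|
| Smoothing and primal-dual methods [3, 21, 22] | $n\,\delta^{-1}$ | $n\,\delta^{-1/2}$ |
| Separator interior point method [8], with [1] | $n^{3/2}$ | $n^{3/2}$ |
| Theorem 1 and Corollary 2 | $n\,\delta^{-1/3}$ | $n\,\delta^{-1/6}$ |

The exponent comes from a balance. With tiles of side $L$ and about $N$ sweeps, the work per pixel is $\sqrt L+N$, while the smoothing error per pixel is $1/(NL)$. The two costs add, rather than multiply, because of (23).

The rate $1/N$ is therefore a limit of matrix-vector access, and not of these imaging problems. We do not know whether the exponent $3$ is optimal. The logarithmic factors in our proof are very large and rounding errors are not analysed, so we make no claim about speed on images of usual size.
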